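\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\title{\Large\bfseries The Price of Sharpness: Near-Minimax Rates for\\ Causal Bounds with a Selection Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Sharp causal bounds from many environments are values of large linear programs. We determine how accurately they can be estimated in the worst case, up to logarithmic factors. Take $K$ environments sharing a potential-outcome law, $M$ outcome values and $n$ observations per environment. Assume a margin: some model for the data keeps its treatment probabilities a fixed distance inside the permitted range. In the instrumental-variable model, the minimax error of the sharp average-treatment-effect bound is $\sqrt{M\min(K,M)/n}$. With binary treatment and known selection limits inside $[b,1-b]$, it is $\sqrt{M/(bn)}$. Optimizing over cellwise confidence intervals attains both rates for the entire identified set. The matching lower bounds use binary treatment and common limits. For a continuous outcome and a uniform $k$-dimensional instrument, with a margin and $s$-smooth densities bounded below, the rate is $n^{-s/(2s+k+1)}$. Without a margin, no rate holds uniformly over selection limits, even for binary outcomes in three environments. For strict limits, a guarantee returns if the benchmark bound may use slightly wider limits. The optimal tolerance is then the smaller of $\sqrt{M\min(K,M)/n}$ and $(M/n)^{1/3}$.
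\end{abstract}

\section{Introduction}
An analyst has samples from several hospitals, judges or instrument arms. People respond to treatment in the same way everywhere, but each environment decides differently who is treated. The average treatment effect (ATE) is then known only to lie in a range \cite{manski,bp}. The range is \emph{sharp} when it uses every implication of the assumptions. It is defined from population probabilities, whereas the analyst has counts.

A standard response is to put a confidence interval around each observed probability and optimize over all causal models that fit inside. The resulting bound is valid. It is less clear whether it is close to the sharp bound. Qi and Xiong \cite{qx} met this difficulty with binary outcomes. They showed that joint optimization can identify a sign that subtraction of the two mean intervals misses. Yet their confidence procedure never detected that sign in simulation. They left open how to separate the conservatism of the confidence region from the intrinsic difficulty of sampling.

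The question becomes harder as the tables grow. Formulas for sharp instrumental-variable (IV) bounds have exponentially many terms \cite{bbak}, and determinant bounds on the sensitivity of a linear program are exponential in its size. Finite-sample coverage is available for the categorical IV model \cite{song,mirz}. We know of no earlier guarantee on the excess width that is polynomial in the numbers of environments and outcomes.

Our main result gives such a guarantee and shows that it is optimal in the worst case, up to logarithms. It needs one condition, a \emph{margin}: some model for the data has treatment probabilities a fixed distance inside the range the analyst permits. Table~\ref{tab:rates} lists the rates. In the three finite cases, the ordinary confidence-region bound attains them. At the level of worst-case rates, the difficulty is therefore intrinsic and the conservatism is at most logarithmic.

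\begin{table}[h]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Model & Condition & Rate, up to logarithms\\
\midrule
Categorical IV & Margin & $\sqrt{M\min(K,M)/n}$\\
Known limits in $[b,1-b]$ & Margin & $\sqrt{M/(bn)}$\\
Continuous outcome and instrument & Margin; smooth densities bounded below & $n^{-s/(2s+k+1)}$\\
Known strict limits & No margin & No rate uniform in the limits\\
Known strict limits & No margin; widened benchmark & $\min\{\sqrt{M\min(K,M)/n},(M/n)^{1/3}\}$\\
\bottomrule
\end{tabular}
\caption{\textbf{Worst-case error of the sharp ATE bound.} The rows summarize Theorems~\ref{thm:main} and~\ref{thm:cont}, Proposition~\ref{prop:none} and Theorem~\ref{thm:wide}. The IV upper bounds allow multivalued treatments.}
\label{tab:rates}
\end{table}

The upper bounds come from a deterministic construction. It converts any causal model for perturbed tables into a model for the true tables while changing only a small share of the population. Section~\ref{sec:nomargin} treats data without a margin.

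\section{Model and the sampling question}
\subsection{Potential outcomes and scores}
There are $J\ge2$ treatments $a=0,\dots,J-1$ and $K$ environments $e$. Each potential outcome $Y(a)$ lies in a known set of at most $M$ values, to which a known function $v_a$ assigns numbers in $[0,1]$. The \emph{response type} $(Y(a))_a$ has the same law $q$ in all environments. The ATE is
\[
 \tau(q)=\E[v_1(Y(1))-v_0(Y(0))].
\]
A \emph{model} is a joint law of the response type and of probability vectors $S_e=(S_e^a)_a$, called \emph{scores}. In environment $e$, a unit takes treatment $a$ with probability $S_e^a$ and reveals $Y(a)$. The observed table is
\begin{equation}\label{eq:cells}
 p_e(a,y)=\E[S_e^a\one\{Y(a)=y\}].
\end{equation}
Averaging the scores within response types changes neither $q$ nor $p$. Thus scores can always be read as treatment probabilities given the potential outcomes.

\subsection{Selection restrictions and the margin}
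In the \emph{IV model}, scores are unrestricted. This is the categorical instrumental-variable model \cite{bp,song}, with the environment as instrument.

In an \emph{envelope design}, $J=2$ and $\ell_e\le S_e^1\le u_e$ for known limits, as in \cite{qx}. The design has \emph{floor} $b>0$ if $b\le\ell_e<u_e\le1-b$ for all $e$. The joint sensitivity model (JSM) \cite{dg,mpr}, with parameter $\Gamma>1$ and prescribed propensities $\pi_e$, is the case
\[
 \ell_e=\frac{\pi_e}{\pi_e+\Gamma(1-\pi_e)},\qquad
 u_e=\frac{\Gamma\pi_e}{1-\pi_e+\Gamma\pi_e}.
\]
Its floor has order $1/\Gamma$ when the propensities stay away from zero and one.

From now on a model must obey the chosen restriction. Let $\Q(p)$ be the set of response laws of models with tables $p$. Call $p$ \emph{compatible} if this set is nonempty. The sharp upper bound is $U(p)=\max_{q\in\Q(p)}\tau(q)$; lower bounds are symmetric. We write $\dist(q,\Q)$ for total-variation distance to a set.

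The tables have \emph{margin} $\eta\in(0,1/2)$ if some model for them satisfies
\[
 S_e^a\ge\eta\quad\text{(IV model)},\qquad
 \ell_e+\eta\le S_e^1\le u_e-\eta\quad\text{(envelope design)}.
\]
This is a property of the data. It does not restrict the models that define $U(p)$, and the analyst need not know $\eta$. In a binary-treatment IV study, it holds if always-takers and never-takers each make up at least a share $\eta$ of every response type. It fails under one-sided noncompliance. It places no lower bound on any cell probability.

\subsection{The confidence-region bound}
We observe $n$ independent draws from each table, independently across environments. Give every cell its Clopper--Pearson interval \cite{cp} with error probability $\alpha/(JKM)$. Let $\widehat\Q$ contain the response laws of all models whose cells lie in these intervals, and put
\[
 \widehat U=\sup_{q\in\widehat\Q}\tau(q),\qquad \mathcal L=\log(2JKM/\alpha).
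\]
This is the cellwise form of the procedures in \cite{qx,mirz}. For binary treatment it is a linear program with $O(KM^2)$ variables. By the union bound, $\Q(p)\subseteq\widehat\Q$ with probability at least $1-\alpha$, with or without a margin. We ask how much larger $\widehat\Q$ is, and whether another method could do better.

\section{When sharp bounds can be learned}
Define
\[
 \Lambda=M\min(K,M)\quad\text{(IV model)},\qquad
 \Lambda=M/b\quad\text{(envelope design with floor $b$)}.
\]

\begin{theorem}[Sampling cost of sharpness]\label{thm:main}
Fix $0<\eta<1/2$.
\begin{enumerate}
\item[(a)] If $p$ has margin $\eta$, then with probability at least $1-\alpha$,
\[
 \Q(p)\subseteq\widehat\Q,\qquad
 \sup_{q\in\widehat\Q}\dist(q,\Q(p))\le C\eta^{-4}\sqrt{\Lambda\mathcal L/n},
\]
where $C$ is absolute. In particular, $\widehat U-U(p)$ lies between zero and twice this bound.
\item[(b)] Let $J=2$ and $K,M\ge4$. Take the IV model, or the common envelope $[b,1-b]$ with $0<b\le1/2-2\eta$. There are outcome values such that every estimator $\widetilde U$ satisfies
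\[
 \Pr\nolimits_p\left\{|\widetilde U-U(p)|\ge\frac{c_\eta}{\log M}\min\bigl(1,\sqrt{\Lambda/n}\bigr)\right\}\ge\frac13
\]
at some $p$ with margin $\eta$. Here $c_\eta>0$ depends only on $\eta$.
\end{enumerate}
\end{theorem}

Part (a) concerns the whole identified set. It covers the probability of harm, the joint region of the two means, and the gap between joint optimization and subtraction. It does not require equal limits across environments. In part (b), one potential outcome has a constant numerical value, so the hard quantity is a single marginal endpoint. Under a margin, joint optimization therefore has the same worst-case rate as subtraction of the sharp mean intervals.

Part (a) follows from a statement with no sampling in it. Put
\[
 \Delta(p,p')=\max_{e,a,y}\bigl|\sqrt{p_e(a,y)}-\sqrt{p'_e(a,y)}\bigr|.
\]

\begin{theorem}[Stability]\label{thm:stable}
If $p$ has margin $\eta$ and $p'$ is compatible, then every $q'\in\Q(p')$ satisfies
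\[
 \dist(q',\Q(p))\le C\eta^{-4}\sqrt\Lambda\,\Delta(p,p').
\]
\end{theorem}

\subsection{Why errors do not accumulate}
Changing a unit's treatment moves mass between two cells. Correcting one cell thus disturbs another, and the disturbance can travel along a long chain of response types. A small subpopulation with \emph{independent} potential outcomes removes these chains. Within it, a correction to one cell is spread over all outcomes of another arm. We call this subpopulation a reservoir. One reservoir serves every environment, and the margin makes room for it.

A reservoir can absorb errors that are small relative to the probability of each outcome. Rare outcomes have large relative errors. For these we first remove a few units and refill the affected cells with units whose other outcomes are independent draws. The main task is to find one small set of units whose removal suffices in all environments. The size of that set determines $\Lambda$.

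\subsection{Why an instrument pays for rare outcomes}
The IV model allows an outcome to be common in the population but rare among the treated. Split the population into $d$ groups according to $Y(0)$. Give each group environments in which it is treated unusually often. In those environments, the rare treated cells limit how many group members can have the rare outcomes. This allowance is available once per group, so rare cells of total probability $1/d$ control a constant share of the population.

With two environments per group, the allowance is a sum of minima over about $M$ cells. Its estimation error is roughly $\sqrt{M/(dn)}$, and these errors do not average out across groups. The total is $\sqrt{Md/n}$, where $d$ can have order $\min(K,M)$.

For comparison, suppose the instrument is only assumed independent of each potential outcome separately. The bound is then affine in the numbers $\max_ep_e(a,y)$, with bounded coefficients \cite{kitagawa}. These numbers sum to at most one in each arm, so Cauchy--Schwarz gives the rate $\sqrt{M\mathcal L/n}$. Using joint independence in full can thus multiply the required sample size by $\min(K,M)$, up to logarithms. A floor caps the hidden mass at $1/b$ times the observed mass, and $K$ then enters only through $\mathcal L$.

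\subsection{Continuous outcomes and instruments}
Let the environment be a uniform variable $Z\in[0,1]^k$, $k\ge1$, and let outcomes lie in $[0,1]$ with $v_a(y)=y$. Scores are measurable functions of $z$ and the response type, and \eqref{eq:cells} holds as an identity of measures for almost every $z$. We observe $n$ independent triples $(Z,A,Y)$ in total. Fix $s>0$ and $\eta,c_0\in(0,1/2)$. Let $\mathcal P$ contain the conditional densities $p(a,y\mid z)\ge c_0$ that have IV margin $\eta$ and lie in a fixed H\"older ball in $(y,z)$, of smoothness $s$ and radius at least one.

\begin{theorem}[Continuous IV model]\label{thm:cont}
Some estimator of $U(p)$ has error $O_P\{(\log n/n)^{s/(2s+k+1)}\}$ uniformly over $\mathcal P$. For $J=2$, every estimator has error at least $cn^{-s/(2s+k+1)}$ with probability at least $1/3$ at some $p\in\mathcal P$, where $c>0$ depends only on the class.
\end{theorem}

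The target is the sharp bound itself. No smoothness is imposed on the response laws over which it is maximized.

\section{Inference without a margin}\label{sec:nomargin}
The margin cannot be dropped from Theorem~\ref{thm:main}(a). It is needed already in the binary setting of \cite{qx}.

\begin{proposition}[No uniform sample size]\label{prop:none}
For every $\Gamma>1$ there is $\varepsilon>0$ with the following property. For every $n$, there is a three-environment JSM design with parameter $\Gamma$ and propensities as close to $1/2$ as desired, together with strictly positive compatible binary-outcome tables $p,p'$ at those propensities, such that
\[
 U(p)=-\varepsilon,\qquad U(p')\ge\varepsilon,
\]
and the two laws of the sample are within $1/10$ in total variation.
\end{proposition}

A uniform guarantee remains possible if the benchmark changes slightly. Let $U^\varepsilon(p)$ be the sharp upper bound under the widened limits $[\ell_e-\varepsilon,u_e+\varepsilon]\cap[0,1]$. We ask for
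\begin{equation}\label{eq:sandwich}
 U(p)\le\widetilde U\le U^\varepsilon(p)+\varepsilon.
\end{equation}
The left side is validity under the original assumptions. The right side certifies a negative effect whenever $U^\varepsilon(p)<-\varepsilon$. In the JSM, a small widening is covered by a small increase in $\Gamma$.

\begin{theorem}[Optimal widening]\label{thm:wide}
Put $\omega_n=\min\{\sqrt{M\min(K,M)/n},\,(M/n)^{1/3}\}$.
\begin{enumerate}
\item[(a)] Consider an envelope design with floor $\beta$ and all widths $u_e-\ell_e\ge\beta$. For every compatible $p$, the bound $\widehat U$ satisfies \eqref{eq:sandwich} with $\varepsilon=C_\beta\omega_n\sqrt{\mathcal L}$, with probability at least $1-\alpha$.
\item[(b)] Let $K,M\ge9$ and fix a common envelope $0<\ell<u<1$. There are outcome values such that every estimator violates \eqref{eq:sandwich} with $\varepsilon=c_{\ell,u}\min(1,\omega_n)/\log M$, with probability at least $1/3$, at some compatible $p$.
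\end{enumerate}
\end{theorem}

Up to logarithms, a small tolerance $\varepsilon$ costs $M\min(K,M,1/\varepsilon)/\varepsilon^2$ observations per environment. The same $\widehat U$ attains Theorems~\ref{thm:main} and~\ref{thm:wide}, without tuning.

\appendix
\bigskip\noindent
Appendix~\ref{app:repair} proves the upper bounds for finite tables. Appendices~\ref{app:lower} and~\ref{app:wide} prove the matching lower bounds. Appendix~\ref{app:cont} treats continuous variables, Appendix~\ref{app:none} proves Proposition~\ref{prop:none}, and Appendix~\ref{app:prior} discusses earlier work and scope.

\section{Repairing a model for perturbed tables}\label{app:repair}
Write $p^Q$ and $q^Q$ for the tables and response law of a model $Q$. Its \emph{marginals} are the laws $\mu_a$ of $Y(a)$, so $p^Q_e(a,y)\le\mu_a(y)$. Inequalities between tables and marginals hold for every $e,a,y$. Let $c_e$ be the uniform score in the IV model and the midpoint score in an envelope design.

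\subsection{Small relative errors}
\begin{lemma}[Reservoir]\label{lem:res}
Let $Q$ have marginals $\mu_a$, and let $0<t<1$. Suppose each real array $p'_e$ sums to one and $|p'-p^Q|\le\gamma\mu$. There are zero-sum vectors $F_e$, depending on the response type, with $\|F_e\|_\infty\le3\gamma$, such that the following mixture satisfies \eqref{eq:cells} for $p'$:
\begin{itemize}
\item with probability $1-t$, draw from $Q$ and use the scores $c_e+(S_e-c_e)/(1-t)$;
\item with probability $t$, draw the $Y(a)\sim\mu_a$ independently and use the scores $c_e+F_e/t$.
\end{itemize}
\end{lemma}
The new scores sum to one. Their admissibility is checked in each application.

\begin{proof}
Let $f_{e,a}(y)=\{p'_e(a,y)-p^Q_e(a,y)\}/\mu_a(y)$, with $0/0=0$, and let $\bar f_{e,a}$ be its $\mu_a$-mean. Then $\sum_a\bar f_{e,a}=0$. With treatment indices modulo $J$, put
\[
 F_e^a=f_{e,a}(Y(a))-f_{e,a+1}(Y(a+1))+\bar f_{e,a+1}.
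\]
These coordinates sum to zero and are bounded by $3\gamma$. The first component contributes $p^Q_e(a,y)-tc_e^a\mu_a(y)$ to a cell. By independence, the second contributes $tc_e^a\mu_a(y)+f_{e,a}(y)\mu_a(y)$. The sum is $p'_e(a,y)$.
\end{proof}

\begin{corollary}\label{cor:rel}
Let $Q$ be a model for $p$ with margin $\eta$ and marginals $\mu_a$. If a model $R$ has $|p^R-p|\le\gamma\mu$, then $\dist(q^R,\Q(p))\le3\gamma/\eta^2$.
\end{corollary}
\begin{proof}
We may assume $\kappa=3\gamma/\eta^2\in(0,1)$. The arrays $p''=p+\frac{1-\kappa}{\kappa}(p-p^R)$ satisfy $|p''-p|\le\eta^2\mu/3$. Apply Lemma~\ref{lem:res} to $Q$ and $p''$ with $t=\eta$.

The reservoir scores are within $\eta$ of $c_e$. They are admissible because a margin forces $\eta\le1/J$ in the IV model and $\eta\le h_e:=(u_e-\ell_e)/2$ in an envelope design. In the IV model the other scores equal $(S_e^a-\eta/J)/(1-\eta)\ge0$. In an envelope design they are within $(h_e-\eta)/(1-\eta)\le h_e$ of the midpoint. Hence $p''$ has a model $Q''$, and $(1-\kappa)R+\kappa Q''$ is a model for $p$.
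\end{proof}

\subsection{Rare outcomes}
\begin{lemma}[Decoupling]\label{lem:dec}
Let $Q$ be a model for $p$ with marginals $\mu_a$, let $Q'$ be a model for $p'$, and let $\Delta=\Delta(p,p')>0$. Suppose $\gamma^2=Md\Delta^2$ in one of these cases:
\begin{enumerate}
\item[(i)] the IV model, $Q$ has margin $\eta$, and $d=\eta^{-4}\min(K,M)$;
\item[(ii)] floor $b$, $Q$ has margin $\eta$, and $d=1/(b\eta)$;
\item[(iii)] floor $\beta$, widths at least $\beta$, and either $d=1/\gamma$ or $d=\min(K,M)$.
\end{enumerate}
Assume $0<\gamma\le c\eta$ in (i)--(ii) and $0<\gamma\le c$ in (iii), for a small constant $c$. Then some model $R$ has $|p^R-p|\le O(\gamma)\mu$ and response law within $O(\gamma)$ of $q^{Q'}$. All constants are absolute in (i)--(ii) and depend only on $\beta$ in (iii).
\end{lemma}

\begin{proof}
Call $(a,y)$ \emph{light} if $\mu_a(y)\le\Delta^2/\gamma^2$, and \emph{heavy} otherwise. We have $|p-p'|\le2\Delta\sqrt\mu+\Delta^2$. This is at most $r:=3\Delta^2/\gamma$ on light cells and at most $3\gamma\mu$ on heavy cells. Let $\tilde p$ equal $p$ on light cells and $p'$ on heavy cells. Then
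\begin{equation}\label{eq:split}
 |\tilde p-p'|\le r,\qquad|\tilde p-p|\le3\gamma\mu,\qquad Mdr=3\gamma.
\end{equation}

A \emph{piece} at $(a,y)$ is a mass $m\ge0$ with admissible scores $(s_e)_e$. It contributes $ms_e^a$ to cell $(a,y)$ of table $e$. By convexity, a sum of pieces at one cell is a piece. Realize $Q'$ on a nonatomic probability space. We will remove an event $W$, give the retained units admissible scores, and choose one piece per cell, so that
\begin{equation}\label{eq:goal}
 \text{retained units and pieces contribute exactly $\tilde p$,}\qquad
 \Pr(W)+\sum_{a,y}m_{a,y}=O(Mdr).
\end{equation}

This suffices. Turn the piece at $(a,y)$ into units with $Y(a)=y$ and the other outcomes drawn independently from the $\mu_{a'}$. Through these other outcomes, all pieces together add at most $O(\gamma)\mu_{a'}(y')$ to any cell $(a',y')$. The total mass is $1+O(\gamma)$. Normalize it and use \eqref{eq:split} and $p\le\mu$ to obtain $R$.

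\emph{Case (i).} Any nonnegative vector with entries at most $m$ is the contribution of a piece of mass $m$. It is therefore enough that the retained cells $p^{\rm ret}$ satisfy
\begin{equation}\label{eq:resid}
 0\le\tilde p_e(a,y)-p^{\rm ret}_e(a,y)\le r+\Pr\{W,Y(a)=y\}.
\end{equation}
The pieces then have total mass at most $JMr+J\Pr(W)$. We give two choices of $W$.

For the first, draw each unit's treatment in every environment, so that all score coordinates are zero or one. For each $e$ and each cell, remove probability $r$ from the units in that cell, or all of them if there is less. Then $p^{\rm ret}\le(p'-r)_+\le\tilde p$, so \eqref{eq:resid} holds, and $\Pr(W)\le KJMr$.

For the second, put $N=JM$ and $\lambda(h)=\min\{1,2Nr/(\eta h)\}$, with $\lambda(0)=1$. Remove a unit with probability $\lambda(H)$, where $H=\max_a\mu_a(Y(a))$. In any fixed environment, $H$ is at least the $\mu$-mass of the unit's observed cell. Since $\lambda$ is nonincreasing and $p'\le2\mu+r$,
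\[
 \Pr(W)\le\sum_{a,y}p'_e(a,y)\lambda(\mu_a(y))\le5N^2r/\eta.
\]
Fix $e$ and a set $\mathcal S$ of cells with largest $\mu$-mass $h$. The retained units with all $J$ cells $(a,Y(a))$ in $\mathcal S$ have probability at most
\[
 \{1-\lambda(h)\}p'_e(\mathcal S)\le\{1-\lambda(h)\}\{\tilde p_e(\mathcal S)+Nr\}\le\tilde p_e(\mathcal S).
\]
The last step is immediate if $\lambda(h)=1$. Otherwise $\tilde p\ge(\eta-3\gamma)\mu\ge\eta\mu/2$ gives $Nr=\lambda(h)\eta h/2\le\lambda(h)\tilde p_e(\mathcal S)$.

By the max-flow min-cut theorem, all retained units can be assigned treatments without exceeding the cell capacities $\tilde p_e$. Construct this flow by trimming their old assignment to the capacities and then using shortest augmenting paths. Augmentation never lowers a cell's load. The unused capacity is thus at most what the old assignment left unused, which proves \eqref{eq:resid}.

Take the better choice of $W$. Since $J\le1/\eta$, it gives \eqref{eq:goal}.

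\emph{Reduction for cases (ii) and (iii).} Retained units keep their scores. For each light cell we find an event $W_{a,y}\subseteq\{Y(a)=y\}$ of probability $O(dr)$ whose removal leaves a deficit, relative to $p$, equal to the contribution of a piece of mass $O(dr)$. Let $W$ be the union of these events. At every cell, light or heavy, the other removed units with $Y(a)=y$ define a further piece that restores their contribution. The further pieces have total mass at most $2\Pr(W)$, so \eqref{eq:goal} follows.

Now fix a light cell. Write $p_e,p'_e$ for its entries, $\mu,\mu'$ for $\Pr\{Y(a)=y\}$ under $Q,Q'$, and $[\ell^a_e,u^a_e]$ for the permitted range of $S^a_e$.

\emph{Case (ii).} Remove an independent fraction $\lambda=\min\{1,r/(\eta\mu)\}$ of $\{Y(a)=y\}$. The deficit is
\[
 p_e-(1-\lambda)p'_e=\lambda p_e+(1-\lambda)(p_e-p'_e).
\]
The margin gives $(\ell_e^a+\eta)\mu\le p_e\le(u_e^a-\eta)\mu$. The second term vanishes if $\lambda=1$, and otherwise has size at most $r=\eta\lambda\mu$. The deficit is therefore a piece of mass $\lambda\mu\le r/\eta$. The removed probability is $\lambda\mu'\le\lambda(\mu+r)/b\le2dr$.

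\emph{Case (iii).} If $d=1/\gamma$, remove all of $\{Y(a)=y\}$. The deficit is a piece of mass $\mu\le dr$, and $\mu'\le(\mu+r)/\beta=O(dr)$.

Suppose $d=\min(K,M)$. The interval $[\max_ep_e/u^a_e,\min_ep_e/\ell^a_e]$ contains $\mu$. The corresponding interval for $p'$ contains $\mu'$, and their endpoints differ by at most $r/\beta$. Choose $m$ in the first interval with $|m-\mu'|\le r/\beta$, and write
\[
 p_e=\ell_e^ax_e^-+u_e^ax_e^+,\qquad x_e^\pm\ge0,\qquad x_e^-+x_e^+=m.
\]
Represent $Q'$ with endpoint scores and one independent uniform variable $V$: the score $S_e^1$ is $u_e$ when $V$ is below a threshold depending on $e$ and the response type, and is $\ell_e$ otherwise. The events $\{Y(a)=y,S^a_e=\ell^a_e\}$ and $\{Y(a)=y,S^a_e=u^a_e\}$ have probabilities within $r'=2r/\beta^2$ of $x_e^-$ and $x_e^+$.

Remove at least $r'$ from each of these $2K$ events, or the whole event if it is smaller. Doing so separately costs at most $2Kr'$. Alternatively, within each of the at most $M$ response types with $Y(a)=y$, remove probability $r'$ at each end of the range of $V$, or everything if there is too little. This has the same effect and costs at most $2Mr'$. Use the cheaper method. The remaining probabilities are at most $x_e^\pm$. Their two shortfalls sum to $m-\mu'+\Pr(W_{a,y})=O(dr)$, which does not depend on $e$. They therefore form a piece.
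\end{proof}

\subsection{Proofs of the upper bounds}
\begin{proof}[Proof of Theorem~\ref{thm:stable}]
The case $\Delta=0$ is trivial. Otherwise take $\gamma=\Delta\sqrt{Md}\le\eta^{-2}\Delta\sqrt\Lambda$, with $d$ from case (i) or (ii). If $\gamma\le c\eta$, Lemma~\ref{lem:dec} and Corollary~\ref{cor:rel} give distance $O(\gamma/\eta^2)$. If $\gamma>c\eta$, that bound holds because distances are at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $x$ lie in the Clopper--Pearson interval of a cell with empirical frequency $\hat x$. Under $x$, both binomial tails at the observed count have probability at least $e^{-\mathcal L}$. Chernoff's inequality bounds the Bernoulli divergence by $\operatorname{KL}(\hat x\|x)\le\mathcal L/n$. This divergence is at least $(\sqrt x-\sqrt{\hat x})^2$. On the event that all intervals cover, every $p'$ in the region therefore satisfies
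\begin{equation}\label{eq:radius}
 \Delta(p,p')\le2\sqrt{\mathcal L/n}.
\end{equation}
Apply Theorem~\ref{thm:stable}. The functional $\tau$ is $2$-Lipschitz in total variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wide}(a)]
Work on the coverage event, and take any model $Q'$ in the region with $\Delta>0$. Case (iii) applies with
\[
 \gamma=\min\{\Delta\sqrt{M\min(K,M)},(M\Delta^2)^{1/3}\},
\]
which is $O(\omega_n\sqrt{\mathcal L})$ by \eqref{eq:radius}. We may assume that $\gamma$ is small in terms of $\beta$, since otherwise a large $C_\beta$ makes the claim trivial.

Let $R$ be the model from Lemma~\ref{lem:dec}, with marginals $\nu_a$. Then $\nu\ge p^R\ge\beta\mu/2$, so $|p-p^R|\le C_1\gamma\nu$. Apply Lemma~\ref{lem:res} to $R$ and $p$ with $t=6C_1\gamma/\beta\le\beta$. Reservoir scores stay within $\beta/2$ of the midpoints, and the other scores move by at most $t$. This gives a model for $p$ under limits widened by $t$. Its response law is within $O(\gamma)$ of $q^{Q'}$, which proves the right side of \eqref{eq:sandwich}.
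\end{proof}

\section{Lower bounds under a margin}\label{app:lower}
Our constructions assign equal numbers to several outcome labels. An arbitrarily small perturbation of the $v_a$ makes them distinct and changes every bound by an arbitrarily small amount. Unused environments are copies of one whose table does not vary. Copies change neither the identified set nor the information in the sample.

\subsection{A nonsmooth average is hard to estimate}
We use the following consequence of Bernstein's theorem on approximating $|x|$ by polynomials \cite[Lemma 1]{cailow}. For every even $L\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $L$ and $\int|x|\,d\nu_1-\int|x|\,d\nu_0\ge c/L$.

\begin{lemma}\label{lem:mm}
Consider tables indexed by $\theta\in[-1,1]^N$. Suppose $\theta_i$ enters only through two cells of one table, equal to $w(1\pm\delta\theta_i)$, and that these pairs are disjoint. Put $\bar\theta=N^{-1}\sum_i|\theta_i|$. If $nw\delta^2\le1/4$, every estimator misses $\bar\theta$ by at least $c/\log(2N)$ with probability at least $1/3$ for some $\theta$.
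\end{lemma}
\begin{proof}
The pair totals $n_i$ and all other counts have a law free of $\theta$. Given them, pair $i$ supplies $n_i$ independent signs $X_j$ with mean $\delta\theta_i$. Their density relative to fair signs is $\prod_j(1+\delta\theta_iX_j)$.

Take $L=2\lceil\log_2(10N)\rceil$ and draw the $\theta_i$ independently from $\nu_0$ or from $\nu_1$. Expand the density in the orthonormal products of signs. The two mixtures for pair $i$ then differ in total variation by at most $\{\sum_{l>L}\binom{n_i}l\delta^{2l}\}^{1/2}$. Since $\E\binom{n_i}l\le(2nw)^l$, this has expectation at most $2^{-L/2}$. The full mixtures differ by at most $N2^{-L/2}\le1/10$.

The prior means of $\bar\theta$ differ by $g\ge c/L$. For $N$ above an absolute constant, Chebyshev's inequality puts $\bar\theta$ within $g/4$ of its mean with probability at least $19/20$. An estimator with error below $g/4$ with probability above $2/3$ would give a test whose two errors sum to less than $2/3+1/10$. The sum must be at least $9/10$, a contradiction.

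For bounded $N$, compare $\theta=0$ with $\theta=(1/4,0,\dots,0)$. The same expansion gives total variation at most $\frac12(\sum_{l\ge1}32^{-l})^{1/2}<1/10$.
\end{proof}

Below, $B$ is even and the outcomes $y=1,\dots,B$ are paired. We write $\theta_{jy}\in[-1,1]$, with opposite values on the two members of a pair. With $d$ indices $j$, there are $N=dB/2\le M^2$ free parameters.

\subsection{The IV model}
Let $d=\lfloor\min(K,M)/2\rfloor\ge2$, and let $B$ be the largest even number at most $M-2$. Put
\[
 \zeta=(1/2-\eta)/2,\qquad w=\zeta/(dB),\qquad
 \delta=\min\{\zeta,(4nw)^{-1/2}\},\qquad\pi=1/2+\zeta/d.
\]
The control outcomes are $j=1,\dots,d$, all of value zero. The treated outcomes are $0$, of value zero; $y=1,\dots,B$, of value $1/4$; and $\star$, of value one. Each $j$ has two environments $e_j^\pm$. In both,
\[
 p(0,j)=\frac{1/2-\zeta}d,\qquad p(0,i)=\frac1{2d}\ \ (i\ne j),\qquad
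 p(1,0)=\frac12,\qquad p(1,\star)=0.
\]
For $1\le y\le B$, the cell $p(1,y)$ is $w$ in $e_j^-$ and $w(1+\delta\theta_{jy})$ in $e_j^+$.

\emph{The margin.} Take independent outcomes, with $Y(0)$ uniform and $Y(1)$ distributed as $p_{e_1^-}(1,\cdot)/\pi$. Use the score $1/2+\zeta\one\{Y(0)=j\}$ in $e_j^-$. In $e_j^+$, add $\pi\delta\theta_{jy}$ when $Y(1)=y\in\{1,\dots,B\}$. This reproduces the tables, and all scores lie in $[\eta,1-\eta]$.

\emph{An upper bound on the ATE.} Represent any compatible model by potential treatments $T_e\in\{0,1\}$. Let $e(j,y)$ be whichever of $e_j^\pm$ has the smaller cell $(1,y)$, and call that cell probability $x_{jy}=w\min(1,1+\delta\theta_{jy})$. Units with $Y(1)=\star$ are never treated. Checking the three kinds of treated outcome gives
\[
 v_1(Y(1))\le1-\tfrac12\bigl(T_{e_j^+}+T_{e_j^-}\bigr)+\tfrac14\sum_{y=1}^B\one\{Y(1)=y\}T_{e(j,y)}.
\]
Integrate over $\{Y(0)=j\}$ and sum over $j$. This yields $\tau\le1/2-\zeta+\frac14\sum_{j,y}x_{jy}$.

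\emph{An attaining model.} Give the group $\{Y(0)=j\}$ mass $1/d$. Within it, put mass $(1/2-\zeta)/d$ on $Y(1)=\star$, mass $x_{jy}$ on $y$, and the rest on $0$. The last mass is at least $1/(2d)$.

In $e_j^\pm$, treat all of group $j$ except its $\star$ units. The remaining deficit of cell $(1,y)$ is at most $w\delta\le x_{iy}$, so it can be filled from any other group $i$. Leave all other units with $Y(1)\ne0$ untreated. They have mass at most $1/(2d)$ in each group. In each group $i\ne j$, leave enough units with $Y(1)=0$ untreated to reach exactly $1/(2d)$. The cell $(1,0)$ then matches by normalization. Hence
\[
 U(p^\theta)=\frac12-\zeta+\frac14\sum_{j,y}x_{jy}=\frac12-\frac{3\zeta}4-\frac{\zeta\delta}8\,\bar\theta.
\]
Since $\delta\ge c_\eta\min(1,\sqrt{\Lambda/n})$, Lemma~\ref{lem:mm} proves the IV case of Theorem~\ref{thm:main}(b).

\subsection{The envelope $[b,1-b]$}
Take $d=1$, the same $B$, $w=b/(2B)$ and $\delta=\min\{\eta,(4nw)^{-1/2}\}$. There is one control outcome, of value zero and cell probability $1/2$. The treated outcome $0$ has value zero and cell probability $(1-b)/2$. The treated outcomes $y=1,\dots,B$ have value one, with cells $w$ in one environment and $w(1+\delta\theta_{1y})$ in the other. Giving each treated outcome twice its probability in the first table produces scores within $\eta/2$ of $1/2$. Thus $p^\theta$ has margin $\eta$.

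Every compatible model has $\mu_1(y)\le\min_ep_e(1,y)/b$. Set these $B$ masses equal to their bounds. Their scores lie in $[b,b/(1-\delta)]$, and the score of outcome $0$ lies in $[(1-b)(1-\delta),1-b]$. Both ranges are admissible because $\delta\le1-2b$. Therefore $U(p^\theta)=1/2-\delta\bar\theta/4$. Lemma~\ref{lem:mm} completes the proof of Theorem~\ref{thm:main}(b). \qed

\section{The widening tolerance cannot be improved}\label{app:wide}
We prove Theorem~\ref{thm:wide}(b). Constants depend on $\ell,u$. Put $D=u-\ell$ and $\rho=(1-u)/(1-\ell)$, and write endpoint scores as $S_e^1=\ell+DT_e$ with $T_e\in\{0,1\}$.

Let $B$ be the largest even number at most $M/3$. Choose an integer $2\le d\le\min(K-3,M)/3$, and put $m=1/(4d)$. Let $0<\delta\le1/(16d)$. The environments are $g_1,g_2,g_3$ and $f_j,e_j^+,e_j^-$ for $j\le d$. All treated outcomes have value one. The table gives their masses and the conditional means of $T_e$, and so determines all treated cells.
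\[
\begin{array}{l|c|cccccc}
Y(1)&\text{mass}&g_1&g_2&g_3&f_j&e_j^-&e_j^+\\\hline
y\le B&m/B&1&1&0&1&2\delta&\delta(2+\theta_{jy})\\
\mathsf n&m&0&0&1&0&0&0\\
\mathsf s_i,\ i\le d&m/d&0&0&\frac12&\one\{i\ne j\}&\frac12\one\{i\ne j\}&\frac12\one\{i\ne j\}\\
\mathsf o&1-3m&0&1&0&0&0&0
\end{array}
\]
The control outcomes are $j=1,\dots,d$, of value zero, and $0$, of value one. Thus $\tau=\Pr\{Y(0)\ne0\}$.

\paragraph{The control cells and an attaining model.}
Put $x_{jy}=(m\delta/B)\min(2,2+\theta_{jy})$ and $x_j=\sum_yx_{jy}\le m/(8d)$. The units with $Y(0)=j$ are:
\begin{itemize}
\item mass $x_{jy}$ from each row $y$, with $T=1$ at $e_j^\pm$ and $T=0$ at $e_i^\pm$ for $i\ne j$;
\item mass $m/d-\rho x_j$ from row $\mathsf n$;
\item mass $m/(2d)$ from row $\mathsf s_j$, of which $m/(4d)+x_j$ has $T=1$ at each $e_i^\pm$ with $i\ne j$, and $m/(4d)+(1+\rho)x_j$ has $T=1$ at $g_3$.
\end{itemize}
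All other units have $Y(0)=0$ and complete the row frequencies. This is possible. Row $y$ has mass at least $7m/(8B)$ left, and needs between $0$ and $3\delta m/B$ with $T=1$ at each $e_j^\pm$. Row $\mathsf s_j$ has $m/(2d)$ left, and needs between $0$ and $m/(4d)$ at each fractional entry.

Now $\Pr\{Y(0)=j\}=3m/(2d)+(1-\rho)x_j$. In every environment, $\Pr\{Y(0)=j,T_e=1\}$ is $x_j$ plus a constant. Since $(1-\ell)(1-\rho)=D$, the cell $p_e(0,j)$ does not depend on $\theta$. Neither does $p_e(0,0)$, by normalization. The constant is zero in the five environments $g_1,g_2,f_j,e_j^\pm$, where
\begin{equation}\label{eq:five}
 p_e(0,j)=(1-\ell)\,3m/(2d).
\end{equation}
We have defined compatible tables with
\[
 U(p^\theta)\ge\Phi(\theta):=\frac{3m}2+(1-\rho)\sum_{j,y}x_{jy}
 =\Phi(0)-\frac{(1-\rho)\delta}8\,\bar\theta.
\]

\paragraph{Widening gains only $O(\varepsilon)$.}
Let $\varepsilon\le\min(\ell,1-u)/2$. Represent any model for $p^\theta$ under the widened limits by $S_e^1=\ell-\varepsilon+(D+2\varepsilon)T_e$.

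Every row of the table contains both a $0$ and a $1$. These force the row's mass to lie between $u/(u+\varepsilon)$ and $\ell/(\ell-\varepsilon)$ times its listed mass. Consequently, $\Pr\{Y(1)\text{ is that row},T_e=1\}$ equals the listed mass times the listed entry, up to $O(\varepsilon)$ times the listed mass.

Call a unit \emph{bad} if its $T$ disagrees with an entry $0$ or $1$ of its row. In row $\mathsf o$, count only $g_1$ and $g_2$. Bad units have probability $O(\varepsilon+\varepsilon dm)=O(\varepsilon)$. Let $e(j,y)$ be whichever of $e_j^\pm$ has the smaller entry in row $y$. Every other unit satisfies, for each $j$,
\begin{equation}\label{eq:point}
 T_{g_1}\le\sum_{y=1}^B\one\{Y(1)=y\}T_{e(j,y)}
 +\bigl\{2T_{g_2}+2T_{f_j}-2T_{g_1}-T_{e_j^+}-T_{e_j^-}\bigr\}.
\end{equation}
In row $y$, the braces equal $2-T_{e_j^+}-T_{e_j^-}$, so the right side is at least one. In rows $\mathsf n$ and $\mathsf s_j$, both sides vanish. In the remaining rows, the left side vanishes and $T_{g_2}$ or $T_{f_j}$ equals one.

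By \eqref{eq:five}, the probability $\Pr\{Y(0)=j,T_e=1\}$ takes the same value $x'_j$ in the five environments. The braces therefore integrate to zero over $\{Y(0)=j\}$. Integrating \eqref{eq:point} over this event and summing over $j$ gives
\[
 \sum_jx'_j\le\sum_{j,y}x_{jy}+O(\varepsilon dm)+O(\varepsilon).
\]
Summing \eqref{eq:five} over $j$ gives $(1-\ell+\varepsilon)\tau-(D+2\varepsilon)\sum_jx'_j=(1-\ell)3m/2$. Hence $U^\varepsilon(p^\theta)\le\Phi(\theta)+O(\varepsilon)$.

\paragraph{Choosing the parameters.}
Whenever \eqref{eq:sandwich} holds, $\widetilde U$ determines $\bar\theta$ within $O(\varepsilon/\delta)$. The perturbed cells have size $O(1/(dB))$ and relative perturbation $O(\delta)$. Lemma~\ref{lem:mm} thus applies with $\delta=c\min\{1/d,\sqrt{dB/n}\}$. Choose the permitted $d$ nearest to $(n/M)^{1/3}$. Then $\delta\ge c'\min(1,\omega_n)$, and the claim follows. \qed

\section{Continuous outcomes and instruments}\label{app:cont}
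\paragraph{Upper bound.}
Let $p,p'\in\mathcal P$. The marginals of a margin model for $p$ dominate $c_0\,dy$. Hence $|p-p'|\,dy\le\gamma\mu_a$ with $\gamma=\|p-p'\|_\infty/c_0$. Lemma~\ref{lem:res} and Corollary~\ref{cor:rel} hold with the ratio defining $f_{e,a}$ replaced by a density difference times $dy/d\mu_a$. This function is jointly measurable in $(z,y)$. Applying the corollary in both directions gives
\[
 |U(p)-U(p')|\le\frac6{c_0\eta^2}\,\|p-p'\|_\infty.
\]
Because $Z$ is uniform, $p$ is also the joint density of the data. H\"older densities on a $(k+1)$-dimensional cube can be estimated in supremum norm with uniform error $O_P\{(\log n/n)^{s/(2s+k+1)}\}$ \cite{gn}. Evaluate $U$ at an element of a countable dense subset of $\mathcal P$ whose distance to this estimate is within $1/n$ of the minimum.

\paragraph{Lower bound.}
Let $p^0\equiv1/2$. Then $U(p^0)\ge1/2$: make treatment independent of $Z$, and set each missing $Y(1)$ to one and each missing $Y(0)$ to zero.

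Let $G=\lceil n^{1/(2s+k+1)}\rceil$. Choose nonzero smooth functions $\phi$ and $\psi\ge0$, compactly supported in $(0,1)$ and $(0,1)^k$, with $\int\phi=0$. Draw independent fair signs $\sigma_i$ and independent uniform points $\xi_i\in\{0,\dots,G-1\}^k$. Put $p(0,y\mid z)=1/2$ and
\[
 p(1,y\mid z)=\frac12+c_1G^{-s}\sum_{i=0}^{G-1}\sigma_i\,\phi(Gy-i)\,\psi(Gz-\xi_i).
\]
Independent uniform outcomes with score $p(1,Y(1)\mid z)$ generate this density. It lies in $\mathcal P$ for small $c_1$.

By continuity, every compatible model has $\mu_1\ge\sup_zp(1,y\mid z)\,dy$ and $\mu_0\ge dy/2$. Thus $1-\E Y(1)\ge1/4+cG^{-s}$ and $\E Y(0)\ge1/4$. It follows that $U(p)\le1/2-cG^{-s}$.

Put $\chi=2c_1^2\|\phi\|_2^2\|\psi\|_2^2G^{-2s-k-1}$. With primes denoting an independent copy, the likelihood ratio of the mixture to $p^0$ has second moment
\[
 \E\Bigl(1+\chi\sum_i\sigma_i\sigma'_i\one\{\xi_i=\xi'_i\}\Bigr)^n
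 \le\bigl\{1+G^{-k}(\cosh n\chi-1)\bigr\}^G\le e^{\cosh n\chi-1}.
\]
For small $c_1$, the mixture is within $1/10$ of the null law in total variation. The testing argument of Lemma~\ref{lem:mm} proves Theorem~\ref{thm:cont}. \qed

\section{Nearly equal limits prevent a uniform rate}\label{app:none}
We prove Proposition~\ref{prop:none}, using the endpoint-score patterns of \cite[Appendix B]{qx}. Take propensities $(1/2-\zeta,1/2,1/2)$ for $e=0,1,2$. Put $D_e=u_e-\ell_e$ and $\alpha_e=(1-u_e)/D_e$. Then
\[
 1+\frac1{\alpha_e}=\frac{\Gamma\{1+(\Gamma-1)\pi_e\}}{\Gamma-(\Gamma-1)\pi_e},
\]
so $0<\alpha_0-\alpha_1\le1$ for small $\zeta>0$.

In the order $00,01,10,11$ of $(Y(0),Y(1))$, let $q=(2/5-\varepsilon,1/5,1/5+\varepsilon,1/5)$. Its ATE is $-\varepsilon$. Use the scores $\ell_e+D_et_e$, where
\[
 t_0=(1,x,x,0),\qquad t_1=(y,0,1,y),\qquad t_2=(z,1,z,1).
\]
The prescribed propensities determine $(x,y,z)$. At $\varepsilon=\zeta=0$ it equals $(1/4,1/2,1/6)$, so it is interior nearby. Call the resulting positive tables $p^\zeta$.

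Any other model for $p^\zeta$ changes $\E Y(0)$, $\E Y(1)$ and $q_{11}$ by some amounts $h_0,h_1,h$. The type masses change by $(h-h_0-h_1,\ h_1-h,\ h_0-h,\ h)$. The cells are preserved exactly when the treated masses in environment $e$ change by $(k_e-h_0,-k_e,h_0-k_e,k_e)$ for some $k_e$. The six binding score limits become
\begin{align*}
 \ell_0h&\le k_0\le(1-u_0)h_0+u_0(h-h_1),\\
 (1-u_1)h_0+u_1h&\le k_1\le\ell_1(h-h_1),\\
 u_2(h-h_1)&\le k_2\le u_2h.
\end{align*}
The third line gives $h_1\ge0$. Eliminating $h$ from the first two gives
\[
 (\alpha_0-\alpha_1)h_0\ge(u_0/D_0+\ell_1/D_1)h_1\ge h_1.
\]
For small $\zeta>0$ we obtain $h_0\ge h_1$, and hence $U(p^\zeta)=-\varepsilon$.

At $\zeta=0$, all six inequalities hold with equality for $h_0=-2\varepsilon$, $h_1=0$, $h=2\alpha_1\varepsilon$ and suitable $k_e$. Fix $\varepsilon$ small enough that all other constraints remain strict. This gives a model for $p^0$ with ATE $\varepsilon$. Keep its response law and its vectors $t_e$ when $\zeta>0$, adjusting one interior entry of $t_0$ to restore the propensity. The resulting tables have $U\ge\varepsilon$. Both they and $p^\zeta$ converge to $p^0$ as $\zeta\downarrow0$. For each $n$, a sufficiently small $\zeta$ proves the proposition. \qed

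\section{Earlier work and scope}\label{app:prior}
\subsection{Relation to prior work}
The closest results are those of Qi and Xiong \cite{qx} and Song et al.\ \cite{song}. The former give the multi-environment envelope model for binary outcomes and pose the sampling question. Their perturbation certificates use a strictly feasible model and a dual solution for one given table. Theorem~\ref{thm:stable} holds uniformly over all tables with a margin. Song et al.\ characterize the categorical IV model and construct intervals with finite-sample coverage. The set condition in our flow argument is their inequality system.

Mirzanejad \cite{mirz} proves coverage for cellwise intervals and controls coarsening error through instance-specific dual solutions. Voronin \cite{voronin} shows that general linear-program values cannot be estimated uniformly, and obtains uniform rates under a lower bound on singular values. Proposition~\ref{prop:none} exhibits the same kind of instability inside the binary JSM. Efficient estimation under regularity conditions is studied in \cite{levis,skk}. Sharp bounds that combine an instrument with the marginal sensitivity model appear in \cite{omtt}.

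Several ingredients are borrowed. Mixing with a strictly feasible point is Robinson's error-bound argument \cite{robinson}. The reservoir resembles the rank-one correction used to round transport plans \cite{awr}, and the added noise that makes two measurements jointly realizable \cite{busch}. Lemma~\ref{lem:mm} adapts the moment-matching method of \cite{lns,cailow}, applied to $L_1$ distance in \cite{jhw}. Appendix~\ref{app:cont} uses Ingster's mixture method \cite{ingster}. The new steps are the decoupling lemma and the causal constructions that show its losses are necessary.

\subsection{What is not claimed}
The lower bounds are worst-case statements over outcome values and tables. They use binary treatment and, for envelope designs, common limits. We treat the limits as known, and make no claim for the IV model without a margin. The logarithmic factors and the power of $\eta$ are not optimized. In particular, these rates do not determine how much power a better test would have on the six simulated settings of \cite{qx}.

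\end{document}
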